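# Mode Collapse at the Global Optimum of Generative Adversarial Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks what a generative adversarial network with instance noise would learn if its training never failed. We give it an optimal discriminator, and we minimize globally over deep ReLU generators with $N$ weights. The data lie on manifolds that carry an arbitrarily small random perturbation. Section 1 poses the problem. Section 2 proves a sharp law for mode dropping. At noise level $\sigma$, a mode of dimension $k$ and smoothness $s$ costs $\sigma^{-k/s}$ weights, and the optimal generator reproduces the data conditioned on the modes it can afford, however improbable these are. The law holds for both standard cost functions, and it also holds with $N$ training samples in place of $N$ weights. Section 3 shows what happens when the noise is annealed until no mode is affordable. For almost all sizes and noise levels, the global minimizers of the $-\log D$ cost then concentrate around a single point, although the same networks can approximate the data in Wasserstein distance.

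## 1 Introduction

Generative adversarial networks (Goodfellow et al., 2014) produce sharp samples, but often too few kinds of them. Sometimes whole parts of the data are missing, which we call mode dropping. Sometimes nearly every latent vector is sent to nearly the same output, which we call mode collapse.

Arjovsky and Bottou (2017) traced the difficulties of training to geometry. The data distribution $P$ and the generated distribution $Q$ live on low dimensional manifolds that almost never align, so a discriminator can separate them perfectly. Their remedy, also proposed by Sønderby et al. (2017), is to add noise to both. Write $R^\sigma=R*\mathcal N(0,\sigma^2I)$ for the noisy version of a distribution $R$, and put

$$
J_\sigma(Q)=JSD(P^\sigma\|Q^\sigma),\qquad K_\sigma(Q)=KL(Q^\sigma\|P^\sigma),\qquad L_\sigma=K_\sigma-2J_\sigma .
$$

Against an optimal discriminator, the original generator cost descends $J_\sigma$. By their Theorem 2.5, the $-\log D$ cost used in practice descends $L_\sigma$. They bounded the Wasserstein distance $W(P,Q)$ by a noise term plus a multiple of $\sqrt{J_\sigma}$, and suggested minimizing the cost while annealing $\sigma$ to zero. They also suggested that the reversed $KL$ inside $L_\sigma$ is responsible for mode dropping.

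Whether the cost function is to blame has been disputed. These divergences are known to select modes when the model is too rigid to cover the data, as when a unimodal distribution is fitted to a mixture (Huszár, 2015; Theis et al., 2016; Li and Farnia, 2023). Goodfellow (2016) objected that this cannot explain collapse, since GANs use far fewer modes than their capacity allows. Later explanations turned to weak discriminators (Arora et al., 2017) and bad local minima (Sun et al., 2020). When the generator can represent the data, suitable adversarial objectives do recover them (Bai et al., 2019; Liang, 2021), and Bai et al. conjectured that the loss of diversity seen in practice comes from optimization. For likelihood models, Dai and Wipf (2019) and Loaiza-Ganem et al. (2022) showed that fitting a manifold can outweigh fitting the density on it. None of these results identifies the minimizers for a large network that approximates the data well without representing them exactly. This leaves three questions.

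- How far can the noise be annealed before the global minimizer stops being close to the data?
- Which modes are lost after that point?
- Can collapse to one point be the *best* thing for an arbitrarily large generator to do?

We answer all three. Give a mode of dimension $k$ and smoothness $s$ the *difficulty* $\kappa=k/s$. Let the generator have $N$ weights, and let $\sigma=N^{-\gamma}$. As $N\to\infty$ the picture is the following.

| Noise exponent | Global minimizers | Costs |
|---|---|---|
| $\gamma\kappa<1$ for every mode | converge to $P$ | $J,K,L$ |
| $\gamma\kappa<1$ for some modes, $\gamma\kappa>1$ for the rest | converge to $P$ conditioned on the former | $J,K,L$ |
| $\gamma\kappa>1$ for every mode | concentrate around one point, in the sense of Theorem 3.1 | $K,L$ |

The class of generators is the same in all three rows, so it always contains distributions that converge to $P$. In the last two rows the cost function rejects them. Better optimization cannot remove this kind of failure.

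## 2 Sources of mode dropping

Lemma 2 of Arjovsky and Bottou says that two fixed manifolds do not align after a small random translation. A generator, however, is chosen after the data, and it can learn a translation. We therefore apply small random translations at every place and every scale. Throughout, the sample space is $\mathcal X=[-1,1]^d$.

**Definition 2.1 (data).** A *mode* is specified by an integer $1\le k<d$, a real number $s>1$, a $C^\infty$ embedding $\Phi$ of a neighbourhood of $[0,1]^k$ into the interior of $\mathcal X$, and a positive $C^\infty$ probability density $p$ on $[0,1]^k$.

Let $\nu(u)$ be a smooth orthonormal frame of the normal space at $\Phi(u)$, and put $X(u,y)=\Phi(u)+\nu(u)y$. For small $r_0$, the map $X$ is a diffeomorphism from $[-r_0,1+r_0]^k\times\{|y|\le r_0\}$ onto a *tube* in the interior of $\mathcal X$. Fix a $C^\infty$ function $\chi$ that equals $1$ on $[0,1]^k$ and is supported in $(-1,2)^k$. Define

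$$
h(u)=\varepsilon\sum_{\ell\ge0}2^{-\ell s}\sum_{m\in\mathbb Z^k}\xi_{\ell,m}\,\chi(2^\ell u-m),\qquad F(u)=X(u,h(u)),\tag{1}
$$

where the $\xi_{\ell,m}$ are independent and uniform on $[-1,1]^{d-k}$. The manifold of the mode is $\mathcal M=F([0,1]^k)$, and its distribution is the law of $F(U)$ for $U\sim p$.

The data distribution is a finite mixture $P=\sum_i\pi_iP_i$ of modes with positive weights, disjoint tubes and independent coefficients. We write $\kappa_i=k_i/s_i$.

For every $\alpha<s$, the Hölder norm $\|h\|_{C^\alpha}$ is $O(\varepsilon)$, whatever the coefficients. The amplitude $\varepsilon>0$ is fixed, and can be as small as we like. We always take it small enough that $|h|\le r_0/2$. The map $F$ is then bi-Lipschitz, so $P_i$ and $P_i^\sigma$ give mass $O(\rho^{k_i})$ to any ball of radius $\rho$.

**Definition 2.2 (generators).** Consider feedforward ReLU networks with at most $N$ weights and biases and at most $(\log N)^3$ layers. The wiring, the latent dimension and the real values of the weights are arbitrary. The prior is standard Gaussian and the output is clipped to $\mathcal X$. Let $\mathcal G_N$ be the set of resulting distributions. Fix a positive tolerance $\omega(N)\to0$. We call $Q\in\mathcal G_N$ *optimal* for a cost if it exceeds the infimum over $\mathcal G_N$ by less than $\omega(N)$.

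We use the abbreviations

$$a=\log N,\qquad b=\log(1/\sigma),$$

and let $N\to\infty$ with $b/a\to\gamma\in(0,\infty)$. All statements are for large $N$. Constants $C,c>0$ and the terms $O(\cdot)$, $o(1)$ may depend on the fixed parameters, including $\varepsilon$ and $\gamma$. They never depend on the coefficients $\xi$ or on the generator. A quantity is *negligible* if it is smaller than every power of $1/N$. For example, a standard Gaussian vector in $\mathbb R^d$ has norm above $a/2$ with negligible probability.

We need two published facts about networks.

- **Counting.** Each output of a fixed ReLU architecture with $N$ parameters and $n$ layers has pseudo-dimension $O(Nn\log N)$ (Bartlett et al., 2019). A $[-1,1]$-valued class of pseudo-dimension $v\ge1$ has a $\delta$-cover of size $(C/\delta)^v$ in $L^1$ of any probability measure (Haussler, 1995). There are $N^{O(N)}$ wirings. Hence there is a deterministic set $\mathcal C$ of at most $\exp(Na^6)$ distributions such that every $Q\in\mathcal G_N$ has $W(Q,\tilde Q)\le\sigma a^{-3}$ for some $\tilde Q\in\mathcal C$.
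- **Approximation.** A function on $[0,1]^k$ with $C^\alpha$ norm at most $B$ can be approximated uniformly within $\delta\le B/2$ by a ReLU network with $C(B/\delta)^{k/\alpha}\log(B/\delta)$ weights and $C\log(B/\delta)$ layers (Yarotsky, 2017; Schmidt-Hieber, 2020, Theorem 5).

Call a map on a cube of side $O(a)$ *cheap* if its derivatives of each order are bounded by a power of $a$. Taking $\alpha$ large shows that a cheap map can be approximated within $\sigma^3$ with $\sqrt N$ weights and $O(a)$ layers.

### 2.1 The misalignment theorem

The first result says that $N$ weights can follow the manifold on only about $N$ patches, each of diameter about $\sigma^{1/s}$. It holds for all generators at once. The proof adapts the entropy method for approximation lower bounds (Kolmogorov and Tikhomirov, 1959; Yarotsky, 2017).

**Theorem 2.1 (misalignment).** With probability at least $1-e^{-N}$ the following holds. For every $Q\in\mathcal G_N$ and every mode $i$ there is a set $B_i$ such that

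$$
Q\{x\notin B_i:\ \operatorname{dist}(x,\mathcal M_i)\le\sigma a^2\}\le a^{-3},\qquad P_i^\sigma(B_i^+)\le a^C N\sigma^{\kappa_i},\tag{2}
$$

where $B_i^+$ is the $\sigma a$-neighbourhood of $B_i$.

*Proof.* We drop the index $i$. Choose $\rho=2^{-\ell}$ with $\sigma a^6\le\rho^s<2^s\sigma a^6$. Divide the tube into columns

$$T_m=\{X(u,y):u\in\rho(m+[0,1)^k)\}.$$

A point within $2\sigma a^2$ of $\mathcal M$ lies in the tube and satisfies $|y-h(u)|\le C\sigma a^2$. Fix $\tilde Q\in\mathcal C$, and let $Z_m$ be the $\tilde Q$-mass of the points of $T_m$ that satisfy this inequality. Put $n=Na^{11}$. Call a column *heavy* if $\tilde Q(T_m)>1/n$, and *light* otherwise. There are at most $n$ heavy columns.

Fix a residue class of $m$ modulo $2$. Condition on all coefficients except the $\xi_{\ell,m}$ with $m$ in this class. On such a column, $h$ is a known function plus $\varepsilon\rho^s\xi_{\ell,m}$. So the corresponding $Z_m$ are independent, and

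$$\mathbb E Z_m\le\Big(\frac{C\sigma a^2}{\varepsilon\rho^s}\Big)^{d-k}\tilde Q(T_m)\le Ca^{-4}\tilde Q(T_m).$$

On a light column $nZ_m\le1$, so $e^{nZ_m}\le1+2nZ_m$. With sums over the light columns of the class, this gives $\mathbb E\exp(n\sum Z_m)\le\exp(Cna^{-4})$. Therefore

$$\Pr\Big[\sum Z_m>(C+1)a^{-4}\Big]\le e^{-Na^7}.$$

Take a union bound over $\mathcal C$, the residue classes and the modes. With probability at least $1-e^{-N}$, every $\tilde Q\in\mathcal C$ puts mass $O(a^{-4})$ on the points of light columns within $2\sigma a^2$ of $\mathcal M$.

In each heavy column, the points within $2\sigma a^2$ of $\mathcal M$ form a set of diameter $O(\rho)$. Let $B$ be the $\sigma a^2$-neighbourhood of the union of these sets. Then the noisy mode gives $B^+$ mass at most $Cn\rho^k\le a^CN\sigma^\kappa$.

Finally, any $Q\in\mathcal G_N$ can be coupled to some $\tilde Q\in\mathcal C$ so that the two samples are within $\sigma a^2$, except with probability $a^{-5}$. Suppose they are, and that the first is outside $B$ and within $\sigma a^2$ of $\mathcal M$. Then the second is in a light column and within $2\sigma a^2$ of $\mathcal M$. This proves the first inequality. ∎

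We call the event in Theorem 2.1 the *good event*. On it, perfect discrimination returns at a positive noise level.

**Corollary 2.1.** Suppose $\gamma\kappa_i>1$. On the good event, for every $Q\in\mathcal G_N$ the set $E_i=\{\operatorname{dist}(\cdot,\mathcal M_i)\le\sigma a\}\setminus B_i^+$ satisfies

$$P_i^\sigma(E_i)=1-o(1),\qquad Q^\sigma(E_i)=o(1),\qquad P_j^\sigma(E_i)=o(1)\quad(j\ne i).$$

In particular, if $\gamma\kappa_i>1$ for all $i$, then $J_\sigma=\log2-o(1)$ uniformly on $\mathcal G_N$.

*Proof.* The noise has norm at most $\sigma a$, except with negligible probability. Apply (2). ∎

### 2.2 The consequences for both cost functions

The count in Theorem 2.1 can be attained. For a nonempty set $\mathcal A$ of modes, let $P_{\mathcal A}$ be $P$ conditioned on these modes.

**Lemma 1.** The following hold for all values of the coefficients.

(i) If $\gamma\kappa_i<1$ for every $i\in\mathcal A$, then some $Q\in\mathcal G_N$ has $KL(Q^\sigma\|P_{\mathcal A}^\sigma)=o(1)$.

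(ii) If $\gamma\kappa_1>1$, then some $Q_0$ generated with $O(N/a)$ weights and $O(a)$ layers has $K_\sigma(Q_0)\le\kappa_1b-a+C\log a$.

*Proof.* See Appendix A. ∎

**Theorem 2.2 (the law of mode dropping).** Suppose that $\gamma\kappa_i\neq1$ for all $i$, and that $\mathcal A=\{i:\gamma\kappa_i<1\}$ is nonempty. On the good event, every $Q$ that is optimal for $J_\sigma$, $K_\sigma$ or $L_\sigma$ satisfies

$$W(Q,P_{\mathcal A})=o(1).$$

*Proof.* Each cost has the form $\int f(z)\,dP^\sigma$, where $z=dQ^\sigma/dP^\sigma$. For $K_\sigma$ we have $f(z)=z\log z$. For $L_\sigma$ we have $f(z)=(1+z)\log\frac{1+z}2$ (see also Shannon et al., 2020). For $J_\sigma$, $f$ is half the difference of these two. All three functions are strictly convex and continuous on $[0,\infty)$. Put

$$\pi=\sum_{i\in\mathcal A}\pi_i,\qquad c_*=\pi f(1/\pi)+(1-\pi)f(0).$$

The generator of Lemma 1(i) has cost at most $c_*+o(1)$. For $K_\sigma$ this follows from $P^\sigma\ge\pi P^\sigma_{\mathcal A}$. Its cost $J_\sigma$ converges to the corresponding $c_*$, because $JSD$ is uniformly continuous in total variation and the noisy modes are asymptotically disjoint. Subtracting gives the claim for $L_\sigma$.

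Now let $Q$ be any generator, and let $E=\bigcup_{i\notin\mathcal A}E_i$ be given by Corollary 2.1. Then $Q^\sigma(E)=o(1)$, and the restriction of $P^\sigma$ to $E^c$ is within $o(1)$ of $\pi P^\sigma_{\mathcal A}$ in total variation. By Jensen's inequality, $E$ contributes at least $(1-\pi)f(0)-o(1)$ to the cost.

Let $\tilde f\ge0$ be $f$ minus its tangent line at $1/\pi$. The tangent line integrates over $E^c$ to $\pi f(1/\pi)+o(1)$. Hence

$$\text{cost}(Q)\ge c_*+\int_{E^c}\tilde f(z)\,dP^\sigma-o(1).\tag{3}$$

If $Q$ is optimal, the integral is $o(1)$. By strict convexity, for each $\delta>0$ there is $C_\delta$ with $|z-1/\pi|\le\delta+C_\delta\tilde f(z)$. It follows that $TV(Q^\sigma,P^\sigma_{\mathcal A})=o(1)$. Since $\mathcal X$ is bounded,

$$W(Q,P_{\mathcal A})\le2\sigma\sqrt d+C\,TV(Q^\sigma,P^\sigma_{\mathcal A})=o(1).\qquad∎$$

The probabilities $\pi_i$ play no part in deciding which modes survive. Take two modes of smoothness $2$, one of dimension $2$ and probability $0.001$, the other of dimension $10$ and probability $0.999$. At $\sigma=N^{-1/10}$ the optimal generator learns both. At $\sigma=N^{-1/2}$ it discards $99.9\%$ of the data. A sample that misses the hard mode by much more than $\sigma$ is recognized as fake, so its probability is better spent on the easy mode.

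Unlimited capacity does not help if the data are limited.

**Theorem 2.3 (the same law for samples).** Keep the assumptions of Theorem 2.2. Consider arbitrary learning algorithms that know everything about $P$ except the coefficients $\xi$, receive $N$ independent noiseless samples from $P$, and output any distribution $\hat Q$ on $\mathcal X$. For each of the three costs, the least achievable expected cost tends to $c_*$. Every algorithm whose expected cost tends to $c_*$ has $\mathbb E\,W(\hat Q,P_{\mathcal A})\to0$.

*Proof.* See Appendix A. ∎

So a noisy discriminator used for *evaluation* rewards a model for deleting a mode that makes up most of its training set.

## 3 Towards a single point

We now anneal past the last threshold. Assume from here on that:

- mode $1$ is strictly the easiest, meaning $\kappa_1<\kappa_i$ for all $i\ne1$;
- even this mode is unaffordable, meaning $\gamma\kappa_1>1$;
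- its density $p$ attains its maximum $p_{\max}$ at a unique point $u^*$.

Data with a single mode are included. Symbols without an index refer to mode $1$, and $x^*=\Phi(u^*)$.

**Theorem 3.1 (collapse).** Take the $-\log D$ cost $L_\sigma$, or the cost $K_\sigma$, and put

$$
\operatorname{spread}(a,b)=\mathbb E\,\sup\Big\{\int|x-x^*|\,dQ(x):\ Q\text{ is optimal for }N=e^a,\ \sigma=e^{-b}\Big\}.
$$

For every $\delta>0$ there is $\varepsilon_0>0$ such that, for every amplitude $0<\varepsilon<\varepsilon_0$,

$$
\limsup_{a\to\infty}\ \frac1{\Lambda^2}\int_0^\Lambda\!\!\int_0^\Lambda\operatorname{spread}(a+a',\,\gamma a+b')\,da'\,db'\le\delta,\qquad \Lambda=(\log a)^2 .
$$

The average varies $N$ and $\sigma$ only by factors $N^{o(1)}$. By Markov's inequality, for most sizes and noise levels in this window, and for most perturbations, *every* optimal generator is close in Wasserstein distance to the point mass at $x^*$.

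Counting alone cannot prove this. It determines the optimal cost up to an additive $O(\log\log N)$, while moving the generator's patches around the manifold changes the cost by only $O(1)$. We also know nothing about how an optimal network uses its weights.

We get around this by comparing the problem with a smaller copy of itself. Any generator can be shrunk into a neighbourhood of $x^*$ with a few extra weights, and then used at a lower noise level. If it was spread out, this gains a constant over the general trend of the cost. Such a gain cannot occur at many scales, because the counting bounds leave room for only $O(\log\log N)$ in total. Pigeonholing over scales is a familiar device in analysis. The work lies in making the comparison accurate to an arbitrarily small constant, for a cost of order $\log N$.

We need some notation. Let $R$ be a distribution on $\mathcal X$. Draw $x\sim R^\sigma$, and *denoise* it by drawing $Y$ from the law proportional to $\varphi_\sigma(x-y)P(dy)$, where $\varphi_\sigma$ is the density of the noise. Put

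$$S_\sigma(R)=\mathbb E|x-Y|^2/\sigma^2 .$$

For a finite measure $\mu$ and a probability measure $\Pi$, write $I(\mu|\Pi)=\int\log\frac{d\mu}{d\Pi}\,d\mu$. Let $H$ be the binary entropy function.

**Lemma 2.** Let $R$ and $\tilde R$ be distributions on $\mathcal X$.

(i) $S_\sigma(R)\le3\,\big(K_\sigma(R)-K_{2\sigma}(R)+d\big)$.

(ii) $|K_\sigma(R)-K_\sigma(\tilde R)|\le 2\sqrt d\,W(R,\tilde R)/\sigma^2$.

(iii) If $\mu_1+\mu_2$ is a probability measure with finite divergence from $\Pi$, and $\mu_2$ has mass $w$, then

$$0\le I(\mu_1+\mu_2|\Pi)-I(\mu_1|\Pi)-I(\mu_2|\Pi)\le H(w),\qquad I(\mu_2|\Pi)\ge w\log w .$$

*Proof.* See Appendix A. ∎

**Lemma 3.** Fix $\bar\kappa>0$. On the good event, let $Q\in\mathcal G_N$, and let $R\le a^2Q$ be a probability measure. Suppose that $\kappa_i\ge\bar\kappa$ for every mode whose $\sigma a^2$-neighbourhood has positive $R$-mass. Then

$$K_\sigma(R)\ge\bar\kappa b-a-C\log a .$$

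*Proof.* We may assume $K_\sigma(R)\le\bar\kappa b$. By Lemma 2(i), the mean squared distance from a sample of $R$ to $\bigcup_i\mathcal M_i$ is then $O(\sigma^2a)$. Combine Markov's inequality with (2). With probability $1-O(1/a)$, the sample lies in $B_i$ and within $\sigma a^2$ of $\mathcal M_i$ for some mode with $\kappa_i\ge\bar\kappa$.

Let $E$ be the union over these modes of $B_i^+\cap\{\operatorname{dist}(\cdot,\mathcal M_i)\le2\sigma a^2\}$. Then $R^\sigma(E)\ge1-O(1/a)$ and $P^\sigma(E)\le a^CN\sigma^{\bar\kappa}$. The claim follows from the data processing bound

$$K_\sigma(R)\ge R^\sigma(E)\log\frac1{P^\sigma(E)}-\log2.\qquad∎$$

Let $V(a,b)=\inf_{\mathcal G_N}K_\sigma$. By Lemma 1(ii), $0\le V\le Ca$ for all coefficients. Lemmas 1(ii) and 3 together give

$$\mathbb E V(a,b)=\kappa b-a+v(a,b),\qquad |v(a,b)|\le C\log a.\tag{4}$$

To measure how far a generator is from the peak, define $\Gamma(F(u))=\log(p_{\max}/p(u))$ on $\mathcal M_1$, and $\Gamma=0$ on the other modes. This function is bounded and nonnegative. Let $\Gamma(Q)=\mathbb E\,\Gamma(Y)$, where $Y$ is a denoised sample of $Q$.

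**Lemma 4 (shrinking a generator).** For every $\eta\in(0,1/10]$ there are $\varepsilon_0,\Delta>0$ with the following property when $\varepsilon<\varepsilon_0$. There is a random data distribution $P'$, defined on the same probability space as $P$ and having the same law, such that on the good event for $P'$, every $Q$ optimal for $K'_\sigma$ satisfies

$$
V(a+\eta,b+\Delta)\le K'_\sigma(Q)+\kappa\Delta-\Gamma'(Q)+11\eta\,S'_\sigma(Q)+o(1).\tag{5}
$$

Moreover, a denoised sample of $Q$ lies in $\mathcal M_1'$ with probability $1-o(1)$. Here primes mark objects computed from $P'$.

*Proof.* **Step 1: the shrinking map.** Put $\Theta(u,w)=X(u,h(u)+w)$, so that $F(u)=\Theta(u,0)$. Let $G(u)=D\Phi(u)^\top D\Phi(u)$, and define the norms

$$|(\dot u,\dot w)|_u^2=\dot u^\top G(u)\dot u+|\dot w|^2 .$$

The differential $DX(u,0)$ is an isometry from this norm to the Euclidean one, and $\|h\|_{C^1}\to0$ uniformly in $\xi$ as $\varepsilon\to0$. So we can choose $r\le1$ and $\varepsilon_0$ such that, for all coefficients,

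$$
e^{-\eta}\le\frac{|\Theta(\tilde u,\tilde w)-\Theta(u,w)|}{|(\tilde u-u,\tilde w-w)|_u}\le e^{\eta}\tag{6}
$$

whenever $u$ is within $r$ of $[0,1]^k$ and $|\tilde u-u|,|w|,|\tilde w|\le r$. In particular, $|\det D\Theta|$ is within a factor $e^{d\eta}$ of $\sqrt{\det G(u)}$.

Choose $t=2^{-T}$ and $u_0\in t\mathbb Z^k$ so that the cube $u_0+t[-2,3]^k$ lies in $[0,1]^k$ and $p\ge e^{-\eta}p_{\max}$ on it. Since $s>1$, we can also require $t^{s-1}\le\lambda_-/\lambda_+$, where $\lambda_\pm$ are the extreme singular values of $D\Phi$ over the tube. Set

$$\sigma_+=e^{-3\eta}t^s\sigma,\qquad \Delta=\log(\sigma/\sigma_+).$$

Then $k\log(1/t)\le\kappa\Delta$.

Let $h_0$ be the sum of the levels $\ell<T$ in (1). The function

$$h'(u)=t^{-s}(h-h_0)(u_0+tu)$$

is the series (1) with relabelled coefficients, so it has the same law as $h$. We obtain $P'$ from $P$ by replacing $h$ with $h'$ in mode $1$. Define

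$$\Psi(\Theta'(u,w))=\Theta(u_0+tu,\,t^sw).$$

In the coordinates $X$ the fine levels cancel:

$$\Psi(X(u,y))=X\big(u_0+tu,\ h_0(u_0+tu)+t^sy\big).$$

Thus $\Psi$ is a smooth injective map, with derivatives bounded uniformly in $\xi$, and it sends $\mathcal M_1'$ exactly into $\mathcal M_1$. By (6) and the choice of $t$, all singular values of $D\Psi$ are at least $e^{-2\eta}t^s$. Hence

$$\Sigma(x)=\big(D\Psi(x)D\Psi(x)^\top-e^{-6\eta}t^{2s}I\big)^{1/2}$$

is also smooth, with uniform bounds.

Fix a small constant $r_1>0$ with two properties. First, the other modes are more than $8r_1$ away from $\mathcal M_1'$. Second, if $|x-F'(\tilde u)|\le4r_1$ with $\tilde u\in[0,1]^k$, then $x=\Theta'(u,w)$ with $|u-\tilde u|\le r$ and $|w|\le r$. Let $\Omega$ be a union of $O(1)$ closed boxes that contains the $r_1$-neighbourhood of $\mathcal M_1'$ and lies in its $2r_1$-neighbourhood.

**Step 2: the mass outside $\Omega$.** Write $Q=(1-\beta)Q_{\rm in}+\beta Q_{\rm out}$ by conditioning on $\Omega$ and its complement. Lemmas 2(iii) and 1(ii) give

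$$
(1-\beta)K'_\sigma(Q_{\rm in})+\beta K'_\sigma(Q_{\rm out})\le K'_\sigma(Q)+H(\beta)\le\kappa b-a+C\log a.\tag{7}
$$

The first term is at least $(1-\beta)(\kappa b-a)-C\log a$. This follows from Lemma 3 if $1-\beta\ge a^{-2}$, and from nonnegativity otherwise. If $\beta\ge a^{-2}$, then Lemma 3 with some $\bar\kappa>\kappa$ gives $K'_\sigma(Q_{\rm out})\ge\kappa b-a+ca$. So (7) forces $\beta=O(\log a/a)$.

By Lemma 2(i), a sample of $Q$ and its denoised version are at mean squared distance $O(\sigma^2a)$. Together with $\beta=o(1)$, this proves the last claim of the lemma.

Let $Q_0$ be given by Lemma 1(ii) for the data $P$ and the noise $\sigma_+$. If $\beta\ge a^{-2}$, then $K_{\sigma_+}(Q_0)\le K'_\sigma(Q_{\rm out})$. Otherwise $\beta K_{\sigma_+}(Q_0)=o(1)$. In both cases (7) yields

$$(1-\beta)K'_\sigma(Q_{\rm in})+\beta K_{\sigma_+}(Q_0)\le K'_\sigma(Q)+o(1).\tag{8}$$

**Step 3: the new generator.** Draw $g\sim Q$. If $g\notin\Omega$, output a fresh sample of $Q_0$. If $g\in\Omega$, output

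$$\Psi(g)+\sigma\Sigma(g)\zeta,\tag{9}$$

where $\zeta$ is a fresh standard Gaussian vector clipped to $[-a,a]^d$. Let $R$ be the law of (9) for $g\sim Q_{\rm in}$.

After a smooth cutoff outside $\Omega$, (9) is a cheap function of $(g,\zeta)$. The test $g\in\Omega$ takes $O(1)$ weights (see Appendix B). So $(1-\beta)R+\beta Q_0$ is within $O(\sigma^3)$, in Wasserstein distance, of the law of a network with $N+O(N/a)\le e^\eta N$ weights and $a^3+O(a)\le(a+\eta)^3$ layers. By Lemma 2(ii) and convexity,

$$V(a+\eta,b+\Delta)\le(1-\beta)K_{\sigma_+}(R)+\beta K_{\sigma_+}(Q_0)+o(1).\tag{10}$$

**Step 4: comparing the noisy generators.** Condition on $g$, and add the instance noise $\sigma_+$ to (9). Apart from the negligible event that $\zeta$ is clipped, the result is Gaussian with mean $\Psi(g)$ and covariance $\sigma^2D\Psi(g)D\Psi(g)^\top$.

For $|x-g|\le\sigma a$, Taylor's formula gives

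$$\Psi(x)-\Psi(g)=D\Psi(g)\big(x-g+O(\sigma^2a^2)\big).$$

So this Gaussian density at $\Psi(x)$, multiplied by $|\det D\Psi(x)|$, is at most $(1+\tau)\varphi_\sigma(x-g)$, where $\tau=C\sigma a^3$. The image of the ball $|x-g|\le\sigma a$ contains the ellipsoid $\Psi(g)+D\Psi(g)\{|z|\le\sigma a/2\}$, so it carries all but a negligible part of the Gaussian. Integrating over $g$, we obtain

$$R^{\sigma_+}=\Psi_\#\mu+\mu_0,\qquad \mu\le(1+\tau)Q_{\rm in}^\sigma ,$$

where $\mu$ lives within $3r_1$ of $\mathcal M_1'$ and $\mu_0$ has negligible mass.

The density of $\mu_0$ is at most $\varphi_{\sigma_+}(0)$, so $\log(d\mu_0/dP^{\sigma_+})\le C(1+|x|^2)/\sigma^2$. By Cauchy–Schwarz, $I(\mu_0|P^{\sigma_+})\le o(1)$. Now apply Lemma 2(iii) twice: to the decomposition above, and to the decomposition of $Q_{\rm in}^\sigma$ into $\mu/(1+\tau)$ and a remainder of mass $o(1)$. Since $\tau K'_\sigma(Q_{\rm in})=o(1)$ by (7), we get

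$$
K_{\sigma_+}(R)\le I(\Psi_\#\mu|P^{\sigma_+})+o(1),\qquad I(\mu|P'^\sigma)\le K'_\sigma(Q_{\rm in})+o(1).\tag{11}
$$

**Step 5: comparing the noisy data.** Fix $x=\Theta'(u,w)$ within $3r_1$ of $\mathcal M_1'$, and put $u_+=u_0+tu$. Let $A=G(u_+)^{-1/2}G(u)^{1/2}$. To each $\tilde u\in[0,1]^k$ with $|x-F'(\tilde u)|\le4r_1$, associate

$$\tilde u_+=u_++t^sA(\tilde u-u).$$

Then $|\tilde u_+-u_+|\le tr$. So $\tilde u_+\in u_0+t[-2,3]^k$, and $p(\tilde u_+)\ge e^{-\eta}p_{\max}$. Using (6) once for $\Theta$ and once for $\Theta'$ gives

$$
\frac{|\Psi(x)-F(\tilde u_+)|}{\sigma_+}\le e^{5\eta}\,\frac{|x-F'(\tilde u)|}{\sigma}.
$$

We change variables from $\tilde u_+$ to $\tilde u$ in the integral that defines the density $P^{\sigma_+}(\Psi(x))$. Three volume factors appear:

$$
d\tilde u_+=t^{sk}|\det A|\,d\tilde u,\qquad
|\det D\Psi(x)|\ge\frac{e^{-2d\eta}\,t^{k+s(d-k)}}{|\det A|},\qquad
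\frac{\varphi_{\sigma_+}(0)}{\varphi_\sigma(0)}=e^{3d\eta}t^{-sd}.
$$

Their product is at least $e^{d\eta}t^k$, which absorbs the factor $e^{-\eta}$ in the bound on $p$. Also $(e^{10\eta}-1)/2\le10\eta$, and $\pi_1p_{\max}\,d\tilde u=e^{\Gamma'(y)}P'(dy)$ for $y=F'(\tilde u)$. Therefore

$$
P^{\sigma_+}(\Psi(x))\,|\det D\Psi(x)|\ \ge\ t^k\int_{|x-y|\le4r_1}\varphi_\sigma(x-y)\,e^{\Gamma'(y)-10\eta|x-y|^2/\sigma^2}P'(dy).
$$

The ball $|x-y|\le3.5\,r_1$ has $P'$-mass at least $c$. So extending the integral to all $y$ changes it only by a factor $1+o(1)$. Jensen's inequality for the denoising law then gives

$$
\log\frac{P^{\sigma_+}(\Psi(x))\,|\det D\Psi(x)|}{P'^\sigma(x)}\ge k\log t+\mathbb E\Big[\Gamma'(Y)-10\eta\frac{|x-Y|^2}{\sigma^2}\,\Big|\,x\Big]-o(1).\tag{12}
$$

**Step 6: conclusion.** Integrate (12) against $\mu$. We have $\mu\le(1+o(1))Q^\sigma$, the mass of $\mu$ is $1-o(1)$, and $\Gamma'$ is bounded. Hence

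$$
I(\Psi_\#\mu|P^{\sigma_+})\le I(\mu|P'^\sigma)+\kappa\Delta-\Gamma'(Q)+11\eta S'_\sigma(Q)+o(1).
$$

Insert this in (11), and the result in (10). Using (8) and $\beta=o(1)$, we obtain (5). ∎

*Proof of Theorem 3.1.* By Corollary 2.1, on the good event $L_\sigma=K_\sigma-2\log2+o(1)$ uniformly on $\mathcal G_N$. A generator that is optimal for $L_\sigma$ is therefore optimal for $K_\sigma$ with a larger tolerance, which still tends to zero. So it suffices to treat $K_\sigma$.

Since $u^*$ is the unique maximizer of $p$, there is $C_\delta$, independent of $\varepsilon$, such that

$$|\Phi(u)-x^*|\le\delta/3+C_\delta\log\frac{p_{\max}}{p(u)}\qquad\text{on }[0,1]^k .$$

Choose $\eta\le1/10$ with $67d\eta C_\delta\le\delta/3$. Take $\varepsilon_0$ and $\Delta$ from Lemma 4, and decrease $\varepsilon_0$ so that $|h|\le\delta/3$.

Let $Q$ be optimal. On the good event, its denoised sample is at mean distance $o(1)$ from the generated sample, and lies in $\mathcal M_1$ with probability $1-o(1)$. It follows that

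$$\operatorname{spread}(a,b)\le2\delta/3+C_\delta\,\mathbb E\sup_{Q\text{ optimal}}\Gamma(Q)+o(1).\tag{13}$$

By Lemma 2(i), an optimal $Q$ also satisfies

$$S_\sigma(Q)\le3\big(V(a,b)-V(a,b-\log2)+d\big)+o(1).$$

Use this bound for $P'$ in (5), take the supremum over optimal $Q$, and take expectations. The primes disappear because $P'$ and $P$ have the same law. The complement of the good event contributes $O(ae^{-N})$. Substituting (4), we find

$$
\begin{aligned}
\mathbb E\sup_{Q\text{ optimal}}\Gamma(Q)\le{}&\big[v(a,b)-v(a+\eta,b+\Delta)\big]+33\eta\big[v(a,b)-v(a,b-\log2)\big]\\
&+\eta+33\eta(\kappa\log2+d)+o(1).
\end{aligned}
$$

Now average over the square of side $\Lambda$, on which $b/a\to\gamma$ uniformly. Each bracket is the difference between $v$ and a fixed translate of $v$. Its integral therefore cancels except on a boundary region of area $O(\Lambda)$. By (4), its average is $O(\log a/\Lambda)=o(1)$.

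The remaining terms are at most $67d\eta+o(1)$, since $\kappa<d$. With (13) and the choice of $\eta$, this proves the theorem. ∎

The Wasserstein bound of Arjovsky and Bottou is consistent with all of this, but its two terms cannot be driven to zero independently. For a generator with $N$ weights, annealing has to stop at

$$\sigma=N^{-1/\kappa_{\max}+o(1)},$$

where $\kappa_{\max}$ is the difficulty of the hardest mode. Beyond that level, successful minimization removes the modes in decreasing order of difficulty. Once the easiest mode also becomes unaffordable, the $-\log D$ cost spends the generator's probability on a small neighbourhood of one point. Thus a generator that covers far less of the data than its capacity allows can be a global minimizer of its cost.

## References

- M. Arjovsky and L. Bottou. Towards principled methods for training generative adversarial networks. ICLR, 2017. arXiv:1701.04862.
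- S. Arora, R. Ge, Y. Liang, T. Ma and Y. Zhang. Generalization and equilibrium in generative adversarial nets (GANs). ICML, 2017.
- Y. Bai, T. Ma and A. Risteski. Approximability of discriminators implies diversity in GANs. ICLR, 2019. arXiv:1806.10586.
- P. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. JMLR 20, 2019.
- B. Dai and D. Wipf. Diagnosing and enhancing VAE models. ICLR, 2019.
- I. Goodfellow. NIPS 2016 tutorial: Generative adversarial networks. 2016. arXiv:1701.00160.
- I. Goodfellow et al. Generative adversarial nets. NIPS, 2014.
- D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. J. Combin. Theory Ser. A 69, 1995.
- F. Huszár. How (not) to train your generative model: Scheduled sampling, likelihood, adversary? 2015. arXiv:1511.05101.
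- A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. Uspekhi Mat. Nauk 14, 1959.
- C. T. Li and F. Farnia. Mode-seeking divergences: Theory and applications to GANs. AISTATS, 2023.
- T. Liang. How well generative adversarial networks learn distributions. JMLR 22, 2021. arXiv:1811.03179.
- G. Loaiza-Ganem, B. Ross, J. Cresswell and A. Caterini. Diagnosing and fixing manifold overfitting in deep generative models. TMLR, 2022.
- J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. Ann. Statist. 48, 2020.
- M. Shannon et al. Non-saturating GAN training as divergence minimization. 2020. arXiv:2010.08029.
- C. K. Sønderby, J. Caballero, L. Theis, W. Shi and F. Huszár. Amortised MAP inference for image super-resolution. ICLR, 2017.
- R. Sun, T. Fang and A. Schwing. Towards a better global loss landscape of GANs. NeurIPS, 2020.
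- L. Theis, A. van den Oord and M. Bethge. A note on the evaluation of generative models. ICLR, 2016.
- D. Yarotsky. Error bounds for approximations with deep ReLU networks. Neural Networks 94, 2017.

## Appendix A: Remaining proofs

We use the standard variational bound for a latent variable model. For any coupling of $x\sim R^\sigma$ with a random point $Y$, the chain rule gives

$$
K_\sigma(R)\le KL(\operatorname{law}Y\,\|\,P)+\mathbb E\,KL\big(\operatorname{law}(x|Y)\,\|\,\mathcal N(Y,\sigma^2I)\big).\tag{14}
$$

Equality holds when $Y$ is the denoised sample. If instead $Y$ is coupled to the clean sample $g\sim R$, independently of the noise, then by convexity the last term is at most $\mathbb E|g-Y|^2/(2\sigma^2)$.

*Proof of Lemma 1.* The Gaussian distribution function is cheap on $[-a,a]$, and varies negligibly on each half-line outside. So with $O(\sqrt N)$ weights we can produce a uniform vector $U_0\in[0,1]^k$ up to an error $O(\sigma^3)$. All exact maps composed below are Lipschitz, so the approximation errors add up to constant factors. We clip intermediate values to their domains.

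(i) For a mode in $\mathcal A$, the Knothe–Rosenblatt map from the uniform law to $p$ is smooth, and hence cheap. So is $X$. Choose $\alpha$ with $\gamma k<\alpha<s$. Approximating $h$ within $\sigma/a$ takes $Ca(a/\sigma)^{k/\alpha}=o(N)$ weights and $O(a)$ layers. One more latent coordinate selects the mode with the right probabilities.

This couples the output $g$ to some $Y\sim P_{\mathcal A}$ with $\mathbb E|g-Y|^2=o(\sigma^2)$. Apply (14) with $P_{\mathcal A}$ in place of $P$.

(ii) We approximate $Y=F(2^{-j}U_0)$ in mode $1$, for an integer $j$ chosen below. Split the function $u\mapsto h(2^{-j}u)$ into three parts.

- The levels $\ell<j$ sum to a cheap function.
- The levels beyond a suitable $\ell_1=O(a)$ sum to at most $\sigma$, and we discard them.
- Each of the $O(a)$ remaining levels has $C^s$ norm $O(2^{-js})$.

The last part can thus be approximated within $\sigma$ using $a^C2^{-jk}\sigma^{-\kappa_1}$ weights and $O(a)$ layers. Take the least $j\ge0$ for which this number is at most $N/a$. Since $\gamma\kappa_1>1$,

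$$jk\log2\le\kappa_1b-a+C\log a .$$

The output satisfies $|g-Y|\le C\sigma$, and $KL(\operatorname{law}Y\|P)\le jk\log2+C$. Apply (14). ∎

*Proof of Lemma 2.* (i) Let $Y$ be the denoised sample, write $S=S_\sigma(R)$, and let $\operatorname{Ent}$ denote differential entropy. The equality case of (14) reads

$$K_\sigma(R)=KL(\operatorname{law}Y\|P)-\operatorname{Ent}(x|Y)+\frac S2+\frac d2\log(2\pi\sigma^2).$$

Keep $Y$, and add independent $\mathcal N(0,3\sigma^2I)$ noise to $x$. This does not decrease the conditional entropy. So (14) at level $2\sigma$ gives

$$K_{2\sigma}(R)\le K_\sigma(R)-\frac S2+\frac{S+3d}8+d\log2 .$$

Rearrange, and use $K_{2\sigma}\le K_\sigma$.

(ii) The gradient of $\psi=\log(R^\sigma/P^\sigma)$ is $\sigma^{-2}$ times a difference of two posterior means, both in $\mathcal X$. So $\psi$ is $2\sqrt d/\sigma^2$-Lipschitz. Since $KL(\tilde R^\sigma\|R^\sigma)\ge0$,

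$$K_\sigma(R)-K_\sigma(\tilde R)\le\int\psi\,d(R^\sigma-\tilde R^\sigma)\le2\sqrt d\,W(R,\tilde R)/\sigma^2 .$$

Then exchange $R$ and $\tilde R$.

(iii) With $\mu=\mu_1+\mu_2$, the middle expression equals $\int H(d\mu_2/d\mu)\,d\mu$. By concavity this lies in $[0,H(w)]$. The second claim is Jensen's inequality. ∎

*Proof of Theorem 2.3.* For the lower bound, fix a mode and use the level $\ell$ and the columns from the proof of Theorem 2.1. This time call $T_m$ heavy if the support of $\chi(2^\ell\cdot-m)$ contains the parameter $u$ of a training sample from that mode. There are at most $3^kN$ heavy columns.

Condition on the modes and parameters of the samples, on the algorithm's randomness, and on all coefficients except the $\xi_{\ell,m}$ of light columns. This determines the samples, and hence $\hat Q$. The remaining coefficients are still independent and uniform. As before, the expected $\hat Q$-mass in light columns within $2\sigma a^2$ of $\mathcal M$ is $O(a^{-4})$.

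By Markov's inequality, (2) holds for $\hat Q$ and all modes with probability $1-o(1)$. On that event (3) holds too, and off it the cost is nonnegative. So the expected cost is at least $c_*-o(1)$. If it tends to $c_*$, the integral in (3) tends to zero in probability. Then so does $W(\hat Q,P_{\mathcal A})$, which is bounded.

For the upper bound, each sample reveals its mode and a pair $(u,h(u))$, through $X^{-1}$. Draw coefficients from their posterior law, giving functions $\hat h$ that agree with $h$ at the observed parameters. Output the distribution $P_{\mathcal A}$ built from these functions.

Fix a mode in $\mathcal A$ and $\gamma k<\alpha<s$. Except with negligible probability, its observed parameters are $O(\theta)$-dense in $[0,1]^k$, where $\theta=(a^2/N)^{1/k}$. On a subcube of side $C_1\theta$, the function $\hat h-h$ is within $O(\theta^\alpha)$ of a polynomial of bounded degree. This polynomial is therefore $O(\theta^\alpha)$ at the observed parameters. If $C_1$ is a large constant, Markov's inequality for polynomials bounds its supremum on the subcube by twice its maximum at those parameters.

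Hence $\|\hat h-h\|_\infty=O(\theta^\alpha)=o(\sigma)$, and $KL(\hat Q^\sigma\|P_{\mathcal A}^\sigma)=o(1)$ by (14). As in Theorem 2.2, the cost is then at most $c_*+o(1)$. On the exceptional event the cost is $O(\sigma^{-2})$, which contributes $o(1)$ to the expectation. ∎

## Appendix B: Some clarifications

- **Network operations.** Clipping is $x\mapsto1-(2-(x+1)_+)_+$, so it adds $O(1)$ weights per output. The indicator of a closed box or half-line is the pointwise limit of $(1-n\cdot\text{violation})_+$ as $n\to\infty$, where the violation is a sum of ReLUs. For large $n$ the two agree outside a set of arbitrarily small probability. For $\lambda\in\{0,1\}$ and $|x|\le1$ we have $\lambda x=(x+2\lambda-1)_+-\lambda$. This implements the selections in Lemmas 1 and 4.
- **Measurability.** The costs are continuous in $Q$ and in the coefficients, and $\mathcal G_N$ is separable. Optimality is defined by a strict inequality, so all infima and suprema can be taken over a countable dense set. We take $\omega$ measurable.
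- **The collapse point.** The density $p$ is measured in the coordinates $u$, in which the perturbation is equally rough everywhere. So $x^*$ is the point with the most probability per unit of detail. For a fixed amplitude $\varepsilon$, Theorem 3.1 gives collapse up to an error that tends to zero with $\varepsilon$. It does not assert exact convergence at fixed $\varepsilon$, and it allows exceptional pairs $(N,\sigma)$.
- **Latent dimension.** Theorem 2.2 holds, with the same proof, for any fixed latent dimension larger than all the $k_i$. Theorem 3.1 uses the freedom to add latent coordinates in Step 3 of Lemma 4.
- **What is not proved.** For the original cost past the last threshold, we show that $J_\sigma\to\log2$ for all generators, but we do not locate its minimizers. We do not treat the critical cases $\gamma\kappa_i=1$. All results are asymptotic and concern global near-minimizers. They do not say whether gradient descent finds them.
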